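\documentclass[a4paper,11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[margin=2.7cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm,mathtools}

\newtheorem{theorem}{Theorem}
\newtheorem*{formal}{Theorem 1}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem*{definition}{Definition}
\newtheorem*{remark}{Remark}
\newtheorem{algo}{Algorithm}

\DeclarePairedDelimiter\norm{\lVert}{\rVert}
\renewcommand{\vec}[1]{\bm{#1}}
\newcommand{\rest}[1]{\widetilde{\bm{#1}}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cone}{\mathcal{L}}
\newcommand{\interior}{\operatorname{int}}
\newcommand{\range}{\operatorname{range}}
\newcommand{\Arw}{\operatorname{Arw}}
\newcommand{\lmin}{\lambda_{\min}}
\newcommand{\lmax}{\lambda_{\max}}
\newcommand{\dx}{\Delta\vec{x}}
\newcommand{\dy}{\Delta\vec{y}}
\newcommand{\ds}{\Delta\vec{s}}
\newcommand{\dxm}{\overline{\dx}}
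\newcommand{\dym}{\overline{\dy}}
\newcommand{\dsm}{\overline{\ds}}
\newcommand{\xn}{\vec{x}_{\mathrm{next}}}
\newcommand{\sn}{\vec{s}_{\mathrm{next}}}
\newcommand{\mum}{\overline{\mu}}

\title{A short convergence proof for the quantum interior-point method for Second-Order Cone Programming}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short, elementary proof of the main theorem of Kerenidis, Prakash and Szil\'agyi on second-order cone programming (SOCP): an inexact Newton step stays inside the cone, stays near the central path, and shrinks the duality gap by a factor $1-\Omega(1/\sqrt r)$, where $r$ is the number of cones. The Newton system, the neighborhood and the error tolerances are unchanged. The proof rests on one quadratic identity, verified by expansion, and uses no earlier result on interior-point methods.

The argument also allows the current point to violate the linear constraints by the error of the preceding step. The theorem can therefore be iterated, which its original form did not permit. It follows that the unmodified algorithm reduces the gap from $\mu_0$ to $\epsilon$ in $O(\sqrt r\log(\mu_0/\epsilon))$ iterations.
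\end{abstract}

\section{Introduction}
Second-order cone programs include linear and convex quadratic programs, and they model tasks such as portfolio selection and the training of support vector machines \cite{AG,KPS}. They are usually solved by primal-dual interior-point methods (IPMs), which apply Newton's method to perturbed optimality conditions. The plain Newton direction, known as the Alizadeh--Haeberly--Overton (AHO) direction, is easy to write down but awkward to analyze, because it is not invariant under the symmetries of the cone. Monteiro and Tsuchiya \cite{MT} proved that it converges in polynomially many steps.

Kerenidis, Prakash and Szil\'agyi \cite{KPS}, building on \cite{KP}, proposed to compute this direction with a quantum linear system solver followed by tomography. The result is only an approximation of the Newton step. Their main theorem \cite[Theorem~4]{KPS} says that the approximation makes essentially the same progress as the exact step, and their running time is derived from it. In this paper we give a simpler proof of that theorem.

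\subsection{Our results and techniques}
The natural way to analyze a step from $(\vec x,\vec s)$ is to apply a symmetry of the cone that sends $\vec x$ to the identity $\vec e$. The Newton equation is written in terms of the Jordan product $\circ$, and this product is not preserved by the symmetry. The main difficulty is to control what the equation turns into.

In \cite{KPS} this is done through the operator $T_{\vec x}\Arw(\vec x)^{-1}\Arw(\vec s)T_{\vec x}$. Four results are imported from \cite{MT}: nonsingularity of the Newton system, a norm estimate for this operator, a formula for the scaled step, and a bound on its length. A perturbation analysis of Jordan inverses then accounts for the errors.

We never compute the transformed equation. We observe instead that
\[
\norm[\Big]{\sum_j\vec a_j\circ\vec b_j-\nu\vec e}_F^2-\norm[\Big]{\sum_j\vec a_j\wedge\vec b_j}_F^2
\]
is invariant, where $\wedge$ is the wedge product of the vectors with their leading coordinates removed (Lemma~\ref{lem:inv}). The Newton equation says that the first term vanishes before scaling. After scaling it is thus at most the second term, which is a product of two small quantities. Nonsingularity and the bound on the step both follow at once. The same invariant bounds the new distance from the central path by a single Jordan product, which we multiply out.

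The proof also closes a gap. Theorem~4 of \cite{KPS} assumes that the linear constraints hold exactly, whereas the point it produces satisfies them only approximately. We use a weaker hypothesis that is reproduced by each step. Its only effect on the estimates is the term $6\xi$ in \eqref{eq:rho}.

\subsection{Related work}
The closest precedent for our technique is Monteiro's analysis of the AHO and related directions for semidefinite programs \cite{M}, which compares the symmetric and skew parts of similar matrices. Lemma~\ref{lem:inv} is the Lorentz-cone counterpart of the similarity invariance of $\operatorname{tr}M^2=\norm{\operatorname{sym}M}_F^2-\norm{\operatorname{skew}M}_F^2$, and was suggested by it. Schmieta and Alizadeh \cite{SA} carried Monteiro's analysis of exact steps over to the Lorentz cone through a Clifford algebra. Our identity needs no such embedding. The rescaling, the use of orthogonality and inequality \eqref{eq:dist} are familiar from \cite{MT}. That linear residuals do not accumulate was observed in \cite[Theorem~6]{KPS}.

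The loss of feasibility in early quantum IPMs was pointed out by Augustino, Nannicini, Terlaky and Zuluaga \cite{ANTZ}. For SOCP it is discussed by Dalzell et al.\ \cite{D} and by Augustino et al.\ \cite{AHM}, who quote $O(r^2\log(1/\epsilon))$ iterations for infeasible methods. To obtain $O(\sqrt r\log(1/\epsilon))$, they change the Newton system so that every iterate is feasible. The analysis in \cite{AHM} extends the estimates of \cite{MT} to that system. It also improves the dependence on precision and conditioning by iterative refinement, which we do not attempt. We know of no earlier complete proof of the $\sqrt r$ bound for the algorithm of \cite{KPS} itself.

\section{Preliminaries}
\subsection{Second-order cone programming}
Let $\cone^k=\{(x_0;\rest x)\in\R^k:\norm{\rest x}\le x_0\}$, where $\norm\cdot$ is the Euclidean norm, and let $\cone=\cone^{n_1}\times\dots\times\cone^{n_r}\subseteq\R^n$. Vectors in $\R^n$ are split into $r$ blocks accordingly. The primal and dual problems are
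\[
\min\{\vec c^\top\vec x: A\vec x=\vec b,\ \vec x\in\cone\},\qquad
\max\{\vec b^\top\vec y: A^\top\vec y+\vec s=\vec c,\ \vec s\in\cone\}.
\]
As usual $A\in\R^{m\times n}$ has full row rank; otherwise the Newton matrix below is always singular. A triple $(\vec x,\vec y,\vec s)$ is \emph{strictly feasible} if it satisfies both linear constraints and $\vec x,\vec s\in\interior\cone$. We call $\mu=\vec x^\top\vec s/r$ the \emph{duality gap}, whether or not the linear constraints hold.

\subsection{Euclidean Jordan algebras}
Within one block, set
\[
\vec a\circ\vec b=\Arw(\vec a)\vec b=(\vec a^\top\vec b;\ a_0\rest b+b_0\rest a),\qquad
\vec e=(1;\vec 0),\qquad
[\vec a,\vec b]=a_0b_0-\rest a^\top\rest b .
\]
The product $\circ$ is bilinear and commutative, with identity $\vec e$. The \emph{eigenvalues} of $\vec x$ are $\lambda_{1,2}=x_0\pm\norm{\rest x}$. For $\vec x$ in the interior of the cone, let $\vec x^{1/2}$ be its square root in the cone, and put $T_{\vec x}=2\Arw(\vec x^{1/2})^2-\Arw(\vec x)$.

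On $\R^n$ we define $\circ$, $\Arw$, $\vec e$ and $T_{\vec x}$ block by block. We write $\lmin,\lmax$ for the extremes of the $2r$ eigenvalues, and $\norm{\vec a}_F=\sqrt2\norm{\vec a}$ for their $\ell_2$ norm. In particular $\norm{\vec e}_F=\sqrt{2r}$. The following facts are standard \cite{AG}.

\begin{proposition}\label{prop:basic}
Let $\vec a,\vec b\in\R^n$ and $\vec x\in\interior\cone$.
\begin{enumerate}
\item $\vec a-t\vec e\in\cone$ if and only if $t\le\lmin(\vec a)$. Hence $t\vec e+\vec a\in\cone$ whenever $\norm{\vec a}_F\le t$.
\item $\norm{\vec a\circ\vec b}_F\le\norm{\vec a}_F\norm{\vec b}_F$.
\item $T_{\vec x}$ is symmetric with extreme eigenvalues $\lmin(\vec x)$ and $\lmax(\vec x)$. Also $T_{\vec x}\vec e=\vec x$ and $T_{\vec x}\cone=\cone$.
\item In each block, $[T_{\vec x}\vec a,T_{\vec x}\vec b]=\lambda_1\lambda_2[\vec a,\vec b]$, where $\lambda_1,\lambda_2$ belong to that block of $\vec x$.
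\end{enumerate}
\end{proposition}
\begin{proof}
It suffices to treat one block, and dimension one is trivial. Part 1 follows from the definitions. For any $\vec x$, write $\rest x=\norm{\rest x}\vec\omega$ with $\norm{\vec\omega}=1$, and let $\vec c_{1,2}=\frac12(1;\pm\vec\omega)$. In the orthogonal decomposition $\vec a=t_1\vec c_1+t_2\vec c_2+\vec a_\perp$, the map $\Arw(\vec x)$ multiplies the three terms by $\lambda_1$, $\lambda_2$, $(\lambda_1+\lambda_2)/2$. This gives part 2, and shows that $T_{\vec x}$ multiplies them by $\lambda_1$, $\lambda_2$, $\sqrt{\lambda_1\lambda_2}$. Parts 3 and 4 follow, since $\vec e=\vec c_1+\vec c_2$, $[\vec a,\vec a]=t_1t_2-\norm{\vec a_\perp}^2$, and the cone is given by $t_1,t_2,[\vec a,\vec a]\ge0$.
\end{proof}

\subsection{Interior-point methods}
The \emph{central path} consists of the strictly feasible points with $\vec x\circ\vec s=\nu\vec e$ for some $\nu>0$. To aim at the point with $\nu=\sigma\mu$, one solves the \emph{Newton system}
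\begin{equation}\label{eq:newton}
\begin{aligned}
A\dx&=\vec b-A\vec x,\\
A^\top\dy+\ds&=\vec c-\vec s-A^\top\vec y,\\
\dx\circ\vec s+\vec x\circ\ds&=\sigma\mu\vec e-\vec x\circ\vec s .
\end{aligned}
\end{equation}
Distance from the path is measured by $d(\vec x,\vec s,\nu)=\norm{T_{\vec x}\vec s-\nu\vec e}_F$. Throughout we use the parameters of \cite{KPS},
\[
\eta=\chi=0.01,\qquad \xi=0.001,\qquad \sigma=1-\chi/\sqrt r .
\]

\subsection{Quantum linear algebra}\label{sec:qla}
Suppose that an invertible real $N\times N$ system is stored in QRAM, that its condition number is at most $\kappa$, and that the block encoding of its matrix (scaled to norm one) has normalization factor at most $\zeta$. The solver and norm estimation of \cite{CGJ,GSLW}, followed by the tomography of \cite{KP}, return with high probability a classical solution with relative $\ell_2$ error $\delta\le1$ in time $\widetilde O(N\kappa\zeta/\delta^2)$. Here $\widetilde O$ hides polylogarithmic factors.

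We keep the cost model of \cite{KPS}, which charges $\widetilde O(n\kappa\zeta/\delta^2)$ for solving \eqref{eq:newton} to within distance $\delta$. This model takes the step to have norm $O(1)$ and the right-hand side to be available. For a step of norm $D>1$ the charge should be computed with $\delta/D$, and forming the right-hand side classically costs $O(mn)$. These conventions affect only the time bound in Theorem~\ref{thm:time}.

\section{A quantum interior-point method}
We recall the algorithm of \cite{KPS}, with its starting condition and precision made explicit.

\begin{algo}\label{alg}
The input is a strictly feasible $(\vec x,\vec y,\vec s)$ with gap $\mu_0>\epsilon$ and $d(\vec x,\vec s,\mu_0)\le\eta\mu_0$. Set $\delta=1$, and repeat the following until the gap is at most $\epsilon$.
\begin{enumerate}
\item Replace $\delta$ by $\min\{\delta,\frac\xi4\lmin(\vec x),\frac\xi4\lmin(\vec s)\}$.
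\item Use the quantum solver to find $(\dxm;\dym;\dsm)$ within Euclidean distance $\delta$ of the solution of \eqref{eq:newton}.
\item Add this vector to $(\vec x;\vec y;\vec s)$ and update the data in QRAM.
\end{enumerate}
\end{algo}

The next three statements correspond to Theorems 4, 5 and 6 of \cite{KPS}. In the last two, $\delta$ is the final precision, and $\kappa,\zeta$ are maxima over the run.

\begin{theorem}[Per-iteration correctness, informal]\label{thm:main}
Take a point near the central path that is strictly feasible, or nearly so. Perturb its Newton step by an error that is small compared with the distance to the boundary of $\cone$. The resulting point is again interior, nearly feasible and near the central path, and its gap is at most $1-0.007/\sqrt r$ times the old one.
\end{theorem}

\begin{theorem}\label{thm:time}
If every solve meets its error bound, Algorithm~\ref{alg} stops within $\lceil143\sqrt r\ln(\mu_0/\epsilon)\rceil$ iterations. In the cost model of Section~\ref{sec:qla}, it takes time
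\[
\widetilde O\Big(\sqrt r\,\log(\mu_0/\epsilon)\cdot\frac{n\kappa\zeta}{\delta^2}\Big).
\]
\end{theorem}

\begin{theorem}\label{thm:feas}
The output of such a run lies within distance $\delta$ of a strictly feasible point with gap at most $1.02\,\epsilon$. In particular,
\[
\norm{A\vec x-\vec b}\le\delta\norm A,\qquad \norm{A^\top\vec y+\vec s-\vec c}\le\delta(\norm A+1).
\]
\end{theorem}

\section{Technical results}
\subsection{An invariant and the central path}
Let $\vec a\wedge\vec b$ be the block-diagonal matrix with blocks $\rest a\rest b^\top-\rest b\rest a^\top$. Matrices carry the usual Frobenius norm and inner product. In one block,
\begin{equation}\label{eq:wedge}
\tfrac12\langle\vec a\wedge\vec b,\vec a'\wedge\vec b'\rangle
=(\rest a^\top\rest a')(\rest b^\top\rest b')-(\rest a^\top\rest b')(\rest b^\top\rest a').
\end{equation}
It follows that $\norm{\vec a\wedge\vec b}_F\le\norm{\vec a}_F\norm{\vec b}_F$. Note also that $\vec e\wedge\vec a=\vec a\wedge\vec e=0$.

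\begin{lemma}\label{lem:inv}
Let $\vec x\in\interior\cone$ and $\nu\in\R$. For finitely many pairs $(\vec a_j,\vec b_j)$ of vectors in $\R^n$, the number
\[
\Phi=\norm[\Big]{\sum_j\vec a_j\circ\vec b_j-\nu\vec e}_F^2-\norm[\Big]{\sum_j\vec a_j\wedge\vec b_j}_F^2
\]
is unchanged when every $(\vec a_j,\vec b_j)$ is replaced by $(T_{\vec x}^{-1}\vec a_j,T_{\vec x}\vec b_j)$.
\end{lemma}
\begin{proof}
Since $\Phi$ is a sum over blocks, consider one block. We have
\[
(\vec a^\top\vec b')(\vec b^\top\vec a')-[\vec a,\vec a'][\vec b,\vec b']
=(a_0\rest b+b_0\rest a)^\top(a_0'\rest b'+b_0'\rest a')-\tfrac12\langle\vec a\wedge\vec b,\vec a'\wedge\vec b'\rangle .
\]
Indeed, the left side expands into eight terms. The two copies of $a_0b_0a_0'b_0'$ cancel, the four terms with two leading coordinates form the first product on the right, and the other two are given by \eqref{eq:wedge}. Summing this identity over all choices of two pairs yields
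\[
\tfrac12\Phi=\Big(\sum_j\vec a_j^\top\vec b_j-\nu\Big)^2+\sum_{j,k}\Big((\vec a_j^\top\vec b_k)(\vec a_k^\top\vec b_j)-[\vec a_j,\vec a_k][\vec b_j,\vec b_k]\Big).
\]
The replacement preserves each $\vec a_j^\top\vec b_k$, as $T_{\vec x}$ is symmetric. It divides $[\vec a_j,\vec a_k]$ by $\lambda_1\lambda_2$ and multiplies $[\vec b_j,\vec b_k]$ by the same number.
\end{proof}

Consider a single pair $(\vec a,\vec b)$ with $\vec a\in\interior\cone$. Scaling by $T_{\vec a}$ turns it into $(\vec e,T_{\vec a}\vec b)$, so $\Phi=d(\vec a,\vec b,\nu)^2$. Scaling by $T_{\vec x}$ instead and dropping the wedge term, we get
\begin{equation}\label{eq:dist}
d(\vec a,\vec b,\nu)\le\norm{(T_{\vec x}^{-1}\vec a)\circ(T_{\vec x}\vec b)-\nu\vec e}_F .
\end{equation}

\subsection{A single quantum IPM iteration}
\begin{definition}
Let $\vec x,\vec s\in\interior\cone$. A pair $(\vec p,\vec q)$ is \emph{$t$-small} at $(\vec x,\vec s)$ if
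\[
\norm{\vec p}_F\le t\,\lmin(\vec x)\quad\text{and}\quad\norm{\vec q}_F\le\tfrac t2\,\lmin(\vec s).
\]
We call $(\vec x,\vec s)$ \emph{nearly feasible} if $A(\vec x-\vec p)=\vec b$ and $\vec c-(\vec s-\vec q)\in\range A^\top$ for some $2\xi$-small pair $(\vec p,\vec q)$.
\end{definition}
Strictly feasible points are nearly feasible, with $\vec p=\vec q=\vec0$. Since $\norm{T_{\vec x}^{-1}}=1/\lmin(\vec x)$, the errors allowed in \cite[Theorem~4]{KPS} are exactly the $\xi$-small ones.

\begin{formal}[Per-iteration correctness, formal]
Let $(\vec x,\vec s)$ be nearly feasible, with gap $\mu$ and $d(\vec x,\vec s,\mu)\le\eta\mu$, and let $\vec y\in\R^m$. Then \eqref{eq:newton} has exactly one solution $(\dx,\dy,\ds)$. Suppose that $(\dxm-\dx,\dsm-\ds)$ is $\xi$-small at $(\vec x,\vec s)$, and put
\[
\xn=\vec x+\dxm,\qquad\sn=\vec s+\dsm,\qquad\mum=\xn^\top\sn/r .
\]
Then:
\begin{enumerate}
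\item $\xn,\sn\in\interior\cone$, and $(\xn,\sn)$ is nearly feasible.
\item $d(\xn,\sn,\mum)\le\eta\mum$, and $\mum\le(1-\alpha/\sqrt r)\mu$ with $\alpha=0.007$.
\end{enumerate}
\end{formal}
The next three subsections contain the proof.

\subsection{Rescaling $\vec x$ and $\vec s$}
Dividing $\vec c$ and all dual vectors by $\mu$, we may assume that $\mu=1$. Put
\[
T=T_{\vec x},\qquad \vec w=T\vec s=\vec e+\vec h,\qquad \vec u=T^{-1}\dx,\qquad\vec v=T\ds,
\]
where $(\dx,\dy,\ds)$ is any solution of \eqref{eq:newton}. By hypothesis $\norm{\vec h}_F\le\eta$.

The last row of \eqref{eq:newton} reads $\dx\circ\vec s+\vec x\circ(\vec s+\ds)=\sigma\vec e$. Hence $\Phi\le0$ for $\nu=\sigma$ and the pairs $(\dx,\vec s)$, $(\vec x,\vec s+\ds)$. These scale to $(\vec u,\vec w)$, $(\vec e,\vec w+\vec v)$, whose wedge products sum to $\vec u\wedge\vec h$. By Lemma~\ref{lem:inv},
\begin{equation}\label{eq:key}
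\vec z:=\vec u\circ\vec w+\vec w+\vec v-\sigma\vec e\qquad\text{satisfies}\qquad
\norm{\vec z}_F\le\norm{\vec u\wedge\vec h}_F\le\eta\norm{\vec u}_F .
\end{equation}
Since $\vec u+\vec v=\vec z-\vec u\circ\vec h-\vec h-(1-\sigma)\vec e$, this implies
\begin{equation}\label{eq:sum}
\norm{\vec u+\vec v}_F\le2\eta\norm{\vec u}_F+\eta+\sqrt2\chi .
\end{equation}

For a solution of the homogeneous system, the same argument with $\nu=0$ and the pairs $(\dx,\vec s)$, $(\vec x,\ds)$ gives $\norm{\vec u+\vec v}_F\le2\eta\norm{\vec u}_F$. In that case $\dx\in\ker A$ and $\ds\in\range A^\top$, so $\vec u\perp\vec v$. This forces $\vec u=\vec v=\vec0$, and then $\dy=\vec0$ because $A$ has full row rank. The square system \eqref{eq:newton} therefore has exactly one solution.

It remains to scale the errors. The cone contains $T(\vec s-\lmin(\vec s)\vec e)=\vec w-\lmin(\vec s)\vec x$ and $\eta\vec e-\vec h$, so it contains their sum $(1+\eta)\vec e-\lmin(\vec s)\vec x$. Thus $\lmin(\vec s)\lmax(\vec x)\le1+\eta\le2$, and Proposition~\ref{prop:basic}(3) gives
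\begin{equation}\label{eq:small}
\norm{T^{-1}\vec p}_F\le t\quad\text{and}\quad\norm{T\vec q}_F\le t\qquad\text{for every $t$-small $(\vec p,\vec q)$.}
\end{equation}

\subsection{Maintaining interiority and near feasibility}
Let $(\vec p,\vec q)$ witness near feasibility. The first two rows of \eqref{eq:newton} give $\dx+\vec p\in\ker A$ and $\ds+\vec q\in\range A^\top$. So $\vec u+T^{-1}\vec p$ and $\vec v+T\vec q$ are orthogonal, and neither is longer than their sum. By \eqref{eq:small} that sum has norm at most $\norm{\vec u+\vec v}_F+4\xi$. Hence $\rho:=\max\{\norm{\vec u}_F,\norm{\vec v}_F\}\le\norm{\vec u+\vec v}_F+6\xi$, and \eqref{eq:sum} yields
\begin{equation}\label{eq:rho}
\rho\le\frac{\eta+\sqrt2\chi+6\xi}{1-2\eta}<0.031 .
\end{equation}

By \eqref{eq:small}, the scaled new point has the form
\[
\vec x':=T^{-1}\xn=\vec e+\vec u+\vec f,\qquad \vec s':=T\sn=\vec w+\vec v+\vec g,\qquad\norm{\vec f}_F,\norm{\vec g}_F\le\xi .
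\]
Both $\vec x'-\vec e/2$ and $\vec s'-\vec w/2$ differ from $\vec e/2$ by at most $\rho+\xi+\eta/2<1/2$ in the norm $\norm\cdot_F$, so they lie in $\cone$. Undoing the scaling, $\xn-\vec x/2$ and $\sn-\vec s/2$ lie in $\cone$. Therefore
\[
\lmin(\xn)\ge\tfrac12\lmin(\vec x)>0,\qquad\lmin(\sn)\ge\tfrac12\lmin(\vec s)>0 .
\]
The new point is thus interior, and the error $(\dxm-\dx,\dsm-\ds)$ is $2\xi$-small at it. Subtracting this error leaves $(\vec x+\dx,\vec s+\ds)$, which together with $\vec y+\dy$ satisfies the linear constraints. This proves part 1.

\subsection{Maintaining closeness to the central path}
Multiplying out and using the definition of $\vec z$, we find
\[
\vec x'\circ\vec s'-\sigma\vec e=\vec z+\vec f+\vec g+\vec f\circ\vec h+(\vec u+\vec f)\circ(\vec v+\vec g).
\]
By \eqref{eq:key} and \eqref{eq:rho},
\begin{equation}\label{eq:product}
\norm{\vec x'\circ\vec s'-\sigma\vec e}_F\le\eta\rho+2\xi+\xi\eta+(\rho+\xi)^2<0.004 .
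\end{equation}
Now $\vec e^\top(\vec x'\circ\vec s')=\xn^\top\sn=r\mum$, so $\vec x'\circ\vec s'-\mum\vec e$ is orthogonal to $\vec e$. By Pythagoras, \eqref{eq:product} becomes
\[
\norm{\vec x'\circ\vec s'-\mum\vec e}_F^2+2r(\mum-\sigma)^2<0.004^2 .
\]
The second term gives $|\mum-\sigma|\le0.003/\sqrt r$, and so
\begin{equation}\label{eq:gap}
0.987\le\mum\le1-0.007/\sqrt r .
\end{equation}
The first term and \eqref{eq:dist} give $d(\xn,\sn,\mum)<0.004<\eta\mum$. This proves part 2 and completes the proof of Theorem~\ref{thm:main}.\qed

\begin{remark}
Two details of the formal statement in \cite{KPS} need comment.

First, it writes the new gap as equal to $(1-\alpha/\sqrt r)\mu$ for a constant $0<\alpha\le\chi$. The gap varies with the error, so this must be read as an upper bound, as it is in the informal statement and in the proof there (with $\alpha=0.005$). Our new point is also close to the central path at the fixed parameter $\nu=(1-0.007/\sqrt r)\mu$: by \eqref{eq:dist} and \eqref{eq:product}, $d(\xn,\sn,\nu)\le(0.004+0.003\sqrt2)\mu<\eta\nu$.

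Second, it prints $\sigma=1-\chi/\sqrt n$, while its proof uses $\sqrt r$. The latter is needed for the stated decrease, since an exact step from a feasible point gives $\mum=\sigma\mu$. Our proofs of uniqueness, of part 1, of $d(\xn,\sn,\mum)\le\eta\mum$ and of $|\mum/\mu-\sigma|\le0.003/\sqrt r$ use only $|1-\sigma|\le\chi/\sqrt r$, so they cover both values.
\end{remark}

\subsection{Final complexity and feasibility}
\begin{proof}[Proof of Theorem~\ref{thm:time}]
In each iteration the errors in $\dx$ and $\ds$ have $\norm\cdot_F$ at most $\sqrt2\,\delta\le\frac\xi2\min\{\lmin(\vec x),\lmin(\vec s)\}$, so they form a $\xi$-small pair. The starting point satisfies the hypotheses of Theorem~\ref{thm:main}, and by induction so does every iterate. After $k$ iterations the gap is at most $\mu_0\exp(-0.007k/\sqrt r)$, which gives the iteration count. Each iteration is charged $\widetilde O(n\kappa\zeta/\delta^2)$ for the solve, and $\widetilde O(n)$ for updating the iterate and the $O(n)$ entries of the Newton matrix that depend on it.
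\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:feas}]
Consider the point that the last iteration would have reached with zero error. It is within distance $\delta$ of the output. It satisfies the linear constraints by \eqref{eq:newton}, which gives both residual bounds. By Theorem~\ref{thm:main} it is interior, and its gap is less than the gap $\mu$ before that iteration. Finally, \eqref{eq:gap} applied to the actual step gives $\mu\le\epsilon/0.987<1.02\,\epsilon$.
\end{proof}

\end{document}
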